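# Testing the Exclusion Restriction with Arbitrary Controls: Effective Sample Size and Power Envelope in the Latent-Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delbianco (2026) tests the exclusion restriction of one instrument from fourth-order cumulants, in a linear model with i.i.d. errors and one non-Gaussian confounder. This note bounds what any test can achieve in that model when there are controls with unrestricted coefficients. Let $M$ be the matrix that partials them out, and let $N=\sum_{ij}M_{ij}^4$. Given a strong instrument, bounded parameters and eighth moments, and confounding and fourth cumulants bounded away from zero, the minimax detection rate is $N^{-1/2}$ in every design with $N$ large. When $N\to\infty$ and $\max_iM_{ii}\to0$, the constant is also determined. If the shocks are smooth and light-tailed, and those of the first stage are unskewed, a leverage-corrected cumulant test attains the local power envelope of all tests. With $k$ confounders, the exponent 4 in $N$ becomes $2k+2$. Without the correction, the original test can reject a valid instrument with probability tending to one.

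## 1 Introduction

Take $n$ observations on an instrument $Z$, a regressor $X$, an outcome $Y$ and a matrix of controls $W$:

$$X=\pi Z+W\delta_X+v,\qquad Y=\beta X+\gamma Z+W\delta_Y+u. \tag{1}$$

Delbianco (2026) shows that $\gamma=0$ is testable when $u$ and $v$ share a non-Gaussian factor, and handles $W$ by partialling it out. For two-stage least squares (2SLS), that step costs degrees of freedom. For a test that relies on non-Gaussianity it can cost much more, because each residual mixes several errors and is closer to normal than they are. A procedure that uses the whole distribution might be expected to recover the loss.

This note shows that it cannot. Let $M$ project onto the orthogonal complement of the columns of $W$, and put

$$r=\operatorname{rank}M,\qquad h=\max_iM_{ii},\qquad N=\sum_{i,j}M_{ij}^4 .$$

Near the smooth null structures described below, there are violations against which the power of any test exceeds its size by at most $C|\gamma|\sqrt N$. This holds for every $n$ and every $W$, and with a strong instrument a corrected cumulant test attains the rate. If $h\to0$, $N\to\infty$ and the first-stage shocks are unskewed, that test also attains the best constant. Higher cumulants and likelihood methods then give no gain in worst-case local power.

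Two lines of work are closest. The first identifies effects under confounding from higher cumulants (Lewbel et al., 2024; Schkoda et al., 2024; Tramontano et al., 2025; Nath and Yuan, 2026), with a fixed number of variables. The second estimates cumulants from regression residuals. The normalisation by $N$ goes back to Anscombe (1961), and the estimator below is a variant of his. Pukelsheim (1980) and McCullagh and Pregibon (1987) study optimality among unbiased polynomial statistics under normality. The bounds here cover all tests and hold at non-normal laws, where identification takes place. Duval (2014) studies a related loss of information when a compound Poisson process is aggregated.

The proof borrows two tools: Stein kernels built from a Poincaré inequality (Courtade et al., 2019; Fathi, 2021) and Gaussian smoothing (Ledoux et al., 2015). The new step is Lemma 2, which uses them to approximate the score of an arbitrary projection of a non-Gaussian sample.

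Effects are homogeneous and errors are i.i.d. throughout. The controls are unrestricted, so fixed effects of any pattern are allowed.

## 2 Model and lower bound

**Assumption 1.** The data follow (1), with $Z$ and $W$ non-random and $\delta=(\delta_X,\delta_Y)$ unrestricted. The errors are

$$v_i=H_i+e_{Xi},\qquad u_i=\lambda H_i+e_{Yi}.$$

The triples $(H_i,e_{Xi},e_{Yi})$ are i.i.d., with independent mean-zero coordinates and finite eighth moments. With $A=\kappa_4(H)$ and $B=\kappa_4(e_X)$, we have $\pi\lambda AB\ne0$.

This is Delbianco's model, conditional on the regressors. A *structure* $\vartheta$ consists of $(\pi,\beta,\gamma,\lambda)$ and the laws of the three shocks. Let $\Theta_K$ contain the structures for which $|\pi|,|\lambda|,|A|,|B|\in[1/K,K]$ and for which $|\beta|$, $|\gamma|$ and the eighth moments are at most $K$.

Put $c=\gamma/\pi$, $\beta_{IV}=\beta+c$ and $w=u-cv$. Then

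$$\varepsilon_i\equiv\binom{v_i}{w_i}=H_i\binom1m+e_{Xi}\binom1d+e_{Yi}\binom01,\qquad m=\lambda-c,\quad d=-c. \tag{2}$$

Let $s_j$ be the joint cumulant of $4-j$ copies of $v$ and $j$ copies of $w$. Delbianco's Proposition 1 gives $s_j=m^jA+d^jB$ for $j\le3$, and

$$D\equiv s_0s_2-s_1^2=AB\lambda^2,\qquad s_1s_3-s_2^2=D\theta,\qquad\theta=c(c-\lambda). \tag{3}$$

Thus $\theta$ vanishes only under exclusion and at the masking point $c=\lambda$.

A law satisfies a *Poincaré inequality* if $\operatorname{Var}f\le C\,E|\nabla f|^2$ for smooth $f$. Such laws have all moments. The property is preserved by products, linear maps, and reweighting with a density bounded above and below (Bakry et al., 2014).

**Assumption 2.** The structure $\vartheta_0$ has $\gamma=0$. Each shock is the sum of a non-degenerate normal variable and an independent variable that satisfies a Poincaré inequality. Either $\kappa_3(H)\ne0$ or $\kappa_3(H)=\kappa_3(e_X)=0$.

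Finite normal mixtures with a common variance have the required form (Bardet et al., 2018), so Delbianco's bimodal design qualifies. His Laplace and exponential designs qualify once any amount of normal noise is added. Assumption 2 is used only for the lower bound.

Let $y=w-\lambda v$. Let $V$ be the permanent of the covariance matrix of $(v,w,y,y)$ under $\vartheta_0$. With $z$ the $1-\alpha/2$ normal quantile, define

$$\omega=|B|\lambda^2/\sqrt V,\qquad\Pi(\tau)=\Phi(\omega\tau-z)+\Phi(-\omega\tau-z).$$

**Proposition 1.** *Under Assumptions 1–2 there are constants $t_0,K,C$ and structures $\vartheta_t\in\Theta_K$, $|t|\le t_0$, with $\gamma=\pi t$ and $\theta=-\lambda t+O(t^2)$, none depending on $(n,Z,W)$, such that the following hold.*

*(i) For every $n,Z,W$ and every test $\phi$,*

$$\inf_\delta E_{\vartheta_t,\delta}\,\phi\ \le\ \sup_\delta E_{\vartheta_0,\delta}\,\phi+C|t|\sqrt N .$$

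*(ii) Let $\kappa_3(H)=\kappa_3(e_X)=0$, and take designs with $N\to\infty$ and $h\to0$. If $\limsup\sup_\delta E_{\vartheta_0,\delta}\,\phi_n\le\alpha$, then for every $\tau>0$,*

$$\limsup\ \min_{t=\pm\tau/\sqrt N}\ \inf_\delta E_{\vartheta_t,\delta}\,\phi_n\le\Pi(\tau).$$

The proof rests on two lemmas, valid for any orthogonal projection $M$. Below, $|\cdot|$ is the Euclidean norm of a vector or tensor, $\varepsilon$ is the $n\times2$ error matrix, and constants $C$ never depend on the design.

Let $M_i$ be the $i$th column of $M$, so that $M_i'M_j=M_{ij}$ and $|M_{ij}|\le h$. The entrywise power $M^{\circ k}$ is a principal submatrix of $M^{\otimes k}$, so its eigenvalues lie in $[0,1]$. Those of $M^{\circ2}$ are at most $h$, because its row sums are the $M_{ii}$. Let $T=\sum_iM_i^{\otimes4}$, and let $T^\circ$ be $T$ with every entry that has a repeated index set to zero. Then

$$|T|^2=N\le h^2r,\qquad|T-T^\circ|^2\le6\sum_{a,b,b'}T_{aabb'}^2=6\operatorname{tr}\big[(M^{\circ2})^3\big]\le6hN. \tag{4}$$

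Estimate the fourth cumulant tensor $\kappa$ of $\varepsilon_i$ by the symmetric tensor $\hat\kappa$ whose quartic form is

$$\hat\kappa(l,l,l,l)=\frac1N\left[\sum_i\hat\xi_i^4-3\,\frac{\big(\sum_iM_{ii}\hat\xi_i^2\big)^2}{\sum_iM_{ii}^2}\right],\qquad\hat\xi=M\varepsilon l,\quad l\in\mathbb R^2. \tag{5}$$

Finally, write $\mathbf a=(a_1,\dots,a_4)$ and $Q=\sum_{\mathbf a}T^\circ_{\mathbf a}\,\varepsilon_{a_1}\otimes\cdots\otimes\varepsilon_{a_4}$.

**Lemma 1.** *Let the $\varepsilon_i$ be i.i.d. with mean zero and uniformly bounded eighth moments, and let $N\ge1$.*

*(i) $E|Q|^2\le CN$ and $E|\hat\kappa-\kappa-Q/N|\le C\sqrt{h/N}$.*

*(ii) Suppose $N\to\infty$, $h\to0$ and $\operatorname{Var}\varepsilon_i\to\Sigma\succ0$. Then $Q(l_1,\dots,l_4)/\sqrt N$ is asymptotically centred normal, with variance equal to the permanent of $(l_j'\Sigma l_k)$.*

*Proof.* (i) A binary quartic is determined by its values in five fixed directions. It is therefore enough to treat scalars $\xi_i=l'\varepsilon_i$, with variance $\sigma^2$ and cumulants $\kappa_3,\kappa_4$.

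Define Hermite polynomials by $e^{tx-t^2s/2}=\sum_j\mathrm{He}_j(x;s)t^j/j!$. Since $\sum_aM_{ia}^2=M_{ii}$, the generating function at $(\hat\xi_i,\sigma^2M_{ii})$ factors over observations. Hence

$$\sum_i\mathrm{He}_4(\hat\xi_i;\sigma^2M_{ii})=\sum_{\mathbf a}T_{\mathbf a}\prod_b\mathrm{He}_{n_b}(\xi_b;\sigma^2), \tag{6}$$

where $n_b$ counts the occurrences of $b$ in $\mathbf a$. The variables $\mathrm{He}_j(\xi_b;\sigma^2)$, $j=1,\dots,4$, have means $0,0,\kappa_3,\kappa_4$. Centring them leaves the extra terms

$$\kappa_4N+4\kappa_3\sum_b\xi_b\sum_{a\ne b}T_{aaab}.$$

Centred products are orthogonal unless they involve the same set of indices, and at most $4^4$ tuples share a set. So the tuples with distinct indices, which give $Q$, contribute second moment at most $CN$. By (4), the others contribute at most $ChN$.

The linear term has coefficients $(M\mu)_b-T_{bbbb}$, where $\mu_i=\sum_aM_{ia}^3$. Cauchy–Schwarz gives $\mu_i^2\le M_{ii}\sum_aM_{ia}^4$, so this term also has second moment at most $ChN$.

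It remains to compare (6) with (5). Put $J=\operatorname{diag}(M_{ii})$. The left side of (6) exceeds $N\hat\kappa$ by exactly

$$3\big(\hat\xi'J\hat\xi-E\,\hat\xi'J\hat\xi\big)^2\Big/\sum_iM_{ii}^2 .$$

Its expectation is at most $Ch\le C\sqrt{hN}$, because

$$\operatorname{Var}(\hat\xi'J\hat\xi)\le C|MJM|^2=C\sum_{ij}M_{ii}M_{ij}^2M_{jj}\le Ch\sum_iM_{ii}^2 .$$

(ii) Standardise $\varepsilon_i$ to identity covariance. The statistic becomes $\langle S,Q\rangle/\sqrt N$, where $S$ is the symmetrised product of the transformed $l_j$, and $24|S|^2$ tends to the permanent.

Viewed as an $n^k\times n^{4-k}$ matrix, $k=1,2,3$, the tensor $T$ equals $V_kV_{4-k}'$, where $V_k$ has columns $M_i^{\otimes k}$. Since $V_k'V_k=M^{\circ k}$, this matrix has operator norm at most one. In particular the *influence* of each observation, the sum of the squared coefficients that involve it, is $O(1/N)$.

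The invariance principle of Mossel et al. (2010) concerns multilinear polynomials of bounded degree and variance in independent standardised vectors with bounded third moments. If the largest influence vanishes, replacing the vectors by normal ones changes the expectation of any function with bounded third derivative by $o(1)$.

For normal vectors the statistic lies in the fourth Wiener chaos. By (4), its kernel may be replaced by $T\otimes S/\sqrt N$, which gives variance $24|S|^2$. Elements of a fixed chaos with convergent variance are asymptotically normal if the non-trivial self-contractions of their kernels vanish (Nualart and Peccati, 2005). By the operator bound, those contractions have norm at most $|S|^2|T|/N\to0$. ∎

Call mean-zero laws $P_t$ on $\mathbb R^2$, $|t|\le t_0$, a *smooth path* if $P_t$ is the law of $U+G$, where:

- $G\sim\mathcal N(0,\eta I)$, with $\eta>0$ fixed, is independent of $U=R_t\zeta$;
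- $R_t$ is a twice continuously differentiable matrix;
- $\zeta$ has a density $\rho_t$ with respect to a fixed law satisfying a Poincaré inequality, and $\rho_t$, $1/\rho_t$, $\dot\rho_t$, $\ddot\rho_t$ are uniformly bounded.

Dots denote $t$-derivatives. A fixed invertible linear map preserves this property, since part of the normal term can be moved into $\zeta$.

**Lemma 2.** *Let $q\ge4$ be even, and let the $\varepsilon_i$ be i.i.d. from a smooth path whose moments of order below $q$ are constant. Let $g$ be measurable, with $|g|\le1$ and $g(x)=g(Mx)$.*

*(i) $\left|\frac{d}{dt}E_t\,g(\varepsilon)\right|\le C\big(\sum_{ij}M_{ij}^q\big)^{1/2}$.*

*(ii) If $q=4$ and $\operatorname{Var}\varepsilon_i=I$, then*

$$\left|\frac d{dt}E_t\,g(\varepsilon)-\frac1{24}E_t\big[g(\varepsilon)\langle\dot\kappa_t,Q\rangle\big]\right|\le C\sqrt{hN}.$$

*The constants depend only on the path and $q$.*

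*Proof.* **Kernels.** The laws of $U$ satisfy a common Poincaré inequality. Consider smooth $f$ whose derivatives grow polynomially, and let $\|\cdot\|$ be the $L^2$ norm under $U$. Suppose a linear functional $\ell$ vanishes on polynomials of degree below $k$ and satisfies $|\ell(f)|\le C\sum_{j<k}\|\nabla^jf\|$. Then there is a tensor-valued function $b$ with

$$\ell(f)=E\langle b(U),\nabla^kf(U)\rangle,\qquad\|b\|\le C. \tag{7}$$

To see this, subtract from $f$ the polynomial of degree below $k$ that makes $E\nabla^jf=0$ for all $j<k$. Repeated use of the Poincaré inequality gives $|\ell(f)|\le C\|\nabla^kf\|$, and the Riesz theorem gives (7).

In particular, (7) applies with $k=q$ to

$$\ell_t(f)=\frac d{dt}E_tf(U)=E_t\big[\nabla f(U)'\dot R_t\zeta+f(U)\dot\rho_t/\rho_t\big].$$

**Smoothing.** Stack the $U_i$ and $G_i$ into matrices $\mathbf U,\mathbf G$, and put $F(x)=Eg(x+\mathbf G)$. The partial derivatives of $F$ at $x$ are scaled Hermite coefficients of $g(x+\cdot)$. Bessel's inequality therefore gives $|\nabla^kF|^2\le k!\,\eta^{-k}$, whatever $n$ is.

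Also $F(x)=F(Mx)$. Hence $\nabla^kF=\mathcal M\nabla^kF$, where the orthogonal projection $\mathcal M$ applies $M$ to every observation index. Let $\nabla_i$ differentiate in row $i$, and let $b_i=b(U_i)$. Then

$$E\Big|\sum_i\langle b_i,\nabla_i^kF(\mathbf U)\rangle\Big|\le C\,E\Big|\sum_iM_i^{\otimes k}\otimes b_i\Big|\le C\|b\|\Big(\sum_{ij}|M_{ij}|^k\Big)^{1/2}. \tag{8}$$

**Part (i).** By the product rule, the derivative of $E_tg=E_tF(\mathbf U)$ is obtained by applying $\ell_t$ to each row in turn, averaging over the other rows, and summing. Now use (7) and (8).

**Part (ii).** Since lower moments are constant, $\ell_t(f)-\frac1{24}\langle\dot\kappa_t,E\nabla^4f(U)\rangle$ vanishes on polynomials of degree at most four. Apply (7) and (8) with $k=5$, and note that $\sum|M_{ij}|^5\le hN$. This gives

$$\frac d{dt}E_tg=\frac1{24}E\langle T\otimes\dot\kappa_t,\nabla^4F(\mathbf U)\rangle+O(\sqrt{hN}). \tag{9}$$

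Next, (7) with $k=1$ gives a square-integrable matrix function $b$ with $E[Uf(U)]=E[b(U)\nabla f(U)]$. Taking $f$ linear shows that $Eb=\operatorname{Var}U$. So the matrices $\Lambda_a=b(U_a)+\eta I$ are independent, have mean $I$ and have bounded second moments.

In each term of $Q$, integrate by parts in the four distinct rows, first in $G$ and then in $U$. The result is

$$E\big[g\langle\dot\kappa_t,Q\rangle\big]=E\langle\Xi,\nabla^4F(\mathbf U)\rangle,\qquad\Xi_{\mathbf a}=T^\circ_{\mathbf a}\,(\Lambda_{a_1}'\otimes\cdots\otimes\Lambda_{a_4}')\dot\kappa_t . \tag{10}$$

Here $E\Xi=T^\circ\otimes\dot\kappa_t$.

Resampling $U_a$ changes $\Xi$ by four tensors, each with one observation index fixed at $a$. Each has mean square at most $C\sum_{\mathbf a:a_1=a}T_{\mathbf a}^2$. Applying $M$ to the fixed index multiplies the squared norm by $M_{aa}\le h$, and applying it to the other indices cannot increase the norm. The Efron–Stein inequality gives

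$$E|\mathcal M(\Xi-E\Xi)|^2\le Ch|T|^2=ChN.$$

With (4), this yields $E|\mathcal M(\Xi-T\otimes\dot\kappa_t)|\le C\sqrt{hN}$. Since $\nabla^4F=\mathcal M\nabla^4F$ is bounded, comparing (9) and (10) completes the proof. ∎

*Proof of Proposition 1.* **Step 1: the alternatives.** Keep $\pi$ and $\beta_{IV}$ fixed, and set $\gamma_t=\pi t$, $\beta_t=\beta_{IV}-t$ and $\lambda_t=m_t+t$. The slopes in (2) are then $m_t$ and $d_t=-t$, where $m_t$ is chosen below with $m_0=\lambda$.

The cumulants of orders two to four of each shock $\xi$ can be moved along any smooth curve. Split its normal part in half, so that $\xi=\xi^*+G_\xi$, where $\xi^*$ has a positive density and satisfies a Poincaré inequality. The monomials are linearly independent on $[-1,1]$, so there are bounded functions $f_2,f_3,f_4$ with $E[f_j(\xi^*)\xi^{*k}]=1\{j=k\}$ for $0\le k\le4$. Reweighting by $1+\sum_j\epsilon_j(t)f_j$ moves the three moments freely for small $t$.

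The variables $G_\xi$ contribute a smooth positive definite covariance to (2), from which a fixed $\eta I$ can be split off. So the resulting laws of $\varepsilon_i$ form a smooth path.

Choose the three variances to keep $\operatorname{Var}\varepsilon_i$ constant. This is possible because the tensor squares of the three directions in (2) are a basis of the symmetric $2\times2$ matrices. There are two cases for the remaining parameters.

*Skewed confounder.* Let $A_3\ne0$ and $B_3$ be the third cumulants of $H$ and $e_X$ under $\vartheta_0$. Put

$$m_t=\frac{\lambda A_3(\lambda+t)}{\lambda A_3+t(A_3+B_3)},\qquad A_3(t)=\frac{\lambda A_3+t(A_3+B_3)}{m_t+t},\qquad B_3(t)=A_3+B_3-A_3(t).$$

Substitution shows that $m_t^jA_3(t)+d_t^jB_3(t)$ is constant for $j=0,1,2$. Adjust $\kappa_3(e_Y)$ to keep $\kappa_3(w)$ constant, and leave the fourth cumulants of the shocks unchanged.

*Unskewed first stage.* Leave the third cumulants unchanged, and let $m,A,B,\kappa_4(e_Y)$ be affine in $t$. At $t=0$,

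$$(\dot s_0,\dots,\dot s_3)=\dot A(1,\lambda,\lambda^2,\lambda^3)+\dot B(1,0,0,0)+A\dot m(0,1,2\lambda,3\lambda^2)-B(0,1,0,0),$$

and $\dot s_4$ is free. The first three vectors span the hyperplane $\lambda^2x_1-2\lambda x_2+x_3=0$. So $\dot\kappa_0$ can be any symmetric tensor for which

$$\lambda^2\dot s_1-2\lambda\dot s_2+\dot s_3=-B\lambda^2 .$$

Standardise $\varepsilon_i$ to identity covariance. The left side is then $\langle S,\dot\kappa_0\rangle$, where $S$ is the symmetrised product of the linear forms $v,w,y,y$ and $24|S|^2=V$. Choose $\dot\kappa_0=-B\lambda^2S/|S|^2$, which gives $|\dot\kappa_0|^2/24=\omega^2$.

In both cases the moments of $\varepsilon_i$ up to order three are constant.

**Step 2: removing $\delta$.** Along the path, the data are equivalent to $(X-\pi Z,\,Y-\beta_{IV}X)$. This equals $\varepsilon$ plus an arbitrary matrix with columns in the span of $W$. Regard $\phi$ as a function of this matrix. For a standard normal $n\times2$ matrix $\Gamma$, let

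$$g(x)=E\,\phi\big(Mx+\sigma(I-M)\Gamma\big).$$

Then $g(x)=g(Mx)$. By the total variation bound for a normal shift, $g(x)$ differs from $E\phi(x+\sigma(I-M)\Gamma)$ by at most $|x|/\sigma$. So $E_tg$ lies between the infimum and the supremum over $\delta$ of the rejection probability, up to an error that is arbitrarily small uniformly in $t$. It suffices to prove both claims for such $g$. Integrating Lemma 2(i) gives (i).

**Step 3: the envelope.** Write $E^s$ for expectation at $t=s/\sqrt N$. In the standardised coordinates, put

$$\Delta=\sqrt N\,\langle\dot\kappa_0,\hat\kappa-\kappa_0\rangle/24 ,$$

which is a function of $M\varepsilon$. By Lemma 1, $\Delta\Rightarrow\mathcal N(0,\omega^2)$ at $s=0$. Also, uniformly over bounded $s$,

$$E^s\Big|\Delta-\omega^2s-\frac{\langle\dot\kappa_t,Q\rangle}{24\sqrt N}\Big|\to0,\qquad E^s|\Delta|\le C. \tag{11}$$

Fix $\tau$ and $R$, and define the uniformly bounded functions

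$$\psi_s=g\,1\{|\Delta|\le R\}\exp\big[(\tau-s)\Delta-\omega^2(\tau^2-s^2)/2\big].$$

They are smooth in $s$ in the supremum norm, so the product rule applies to $E^s\psi_s$. By Lemma 2(ii) and (11), differentiating the law contributes $E^s[\psi_s(\Delta-\omega^2s)]+o(1)$. Differentiating $\psi_s$ contributes $-E^s[\psi_s(\Delta-\omega^2s)]$. Integrating from $0$ to $\tau$ gives

$$E^\tau\big[g1\{|\Delta|\le R\}\big]=E^0\big[g1\{|\Delta|\le R\}\,e^{\tau\Delta-\omega^2\tau^2/2}\big]+o(1).$$

Average this identity over $\pm\tau$. Put $\chi(x)=e^{-\omega^2\tau^2/2}\cosh(\tau x)$ and $\chi_0=\chi(\omega z)$, and use $g\chi\le\chi_0g+(\chi-\chi_0)_+$. With $\Delta_\infty\sim\mathcal N(0,\omega^2)$, the upper limit of the average power is at most

$$\chi_0\alpha+E\big(\chi(\Delta_\infty)-\chi_0\big)_++C/R=E\big[\chi(\Delta_\infty)1\{|\Delta_\infty|>\omega z\}\big]+C/R .$$

The last expectation is $\Pi(\tau)$. Let $R\to\infty$. ∎

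**Remark 1 (What the bound covers).** Proposition 1 applies even if $\pi$, $\beta_{IV}$ and the whole path are known. A stronger instrument therefore does not help. For tests that begin by partialling out $W$, the rejection probability does not depend on $\delta$, and the infimum and supremum can be dropped.

**Remark 2 (Identification strength).** The constant $\omega$ involves the kurtosis of $e_X$ but not that of $H$, whereas the diagnostic $D$ involves both. With unit variances and $\lambda=1$, $V=60$ and $\omega=|B|/\sqrt{60}$.

**Remark 3 (The role of $h$).** Part (ii) fails without $h\to0$. With no controls and a strong instrument, $\theta$ can also be estimated from the same ratio of fifth-order cumulants. Let $B\to0$, keeping the tenth moments bounded and the fifth cumulants of $H$ and $e_X$ away from zero. The asymptotic variance of that estimator stays bounded, while $\Pi(\tau)\to\alpha$.

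## 3 Test statistic

Let $\bar z=MZ/|MZ|$ and $L=M-\bar z\bar z'$. The first-stage and 2SLS residuals are $\hat v=LX$ and $\hat w=L(Y-\hat\beta_{IV}X)$. Apply (5) to them, with $L$ in place of $M$ throughout, to obtain $\hat s_0,\dots,\hat s_3$. If the diagonal of $L$ is constant, these are proportional to the plug-in cumulants, and the estimate of $\theta$ is unchanged.

Estimate $V$ using $\hat\lambda=\hat s_2/\hat s_1$ and the residual covariance matrix with divisor $r-1$. Define

$$\mathcal T=\sqrt{N/\hat V}\,\big(\hat s_3-\hat s_2^2/\hat s_1\big).$$

**Proposition 2.** *Let Assumption 1 hold, and let the instrument satisfy $Z'MZ\ge r/K$.*

*(i) There is $C=C(K,\alpha)$ such that, in every design with $N\ge C$, rejecting when $|\hat s_1\hat s_3-\hat s_2^2|>C/\sqrt N$ has size at most $\alpha$ on $\Theta_K$. Its power is at least $1-\alpha$ at every structure in $\Theta_K$ with $|D\theta|>2C/\sqrt N$.*

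*(ii) Let $N\to\infty$ and $h\to0$. Take structures in $\Theta_K$ with $\sqrt Nc\to\tau$, whose $\lambda$, $A$, $B$ and shock variances converge to those of a null structure $\vartheta_0$. Then $P(|\mathcal T|>z)\to\Pi(\tau)$. In particular, the limit is $\alpha$ under exclusion.*

*Proof.* The entrywise $\ell^4$ norm of $\bar z\bar z'$ is at most one. Hence $N_L=\sum L_{ij}^4$ satisfies $|N_L^{1/4}-N^{1/4}|\le1$. Also $L_{ii}\le h$. By Chebyshev's inequality and (4),

$$\hat\beta_{IV}-\beta_{IV}=\frac{\bar z'w}{\pi|MZ|+\bar z'v}=O_p(r^{-1/2})=O_p(h/\sqrt N),$$

uniformly over $\Theta_K$ and over designs with $N$ large.

Now $\hat v=Lv$ and $\hat w=Lw-(\hat\beta_{IV}-\beta_{IV})Lv$. Multilinearity and Lemma 1(i), applied to $L$, give

$$\hat s_j-s_j=Q_j/N_L+O_p(\sqrt{h/N})=O_p(N^{-1/2})$$

with the same uniformity, where $Q_j$ is the corresponding entry of $Q$. Together with (3), this proves (i).

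For (ii), the function $s_3-s_2^2/s_1$ has gradient $(\lambda^2,-2\lambda,1)$ in $(s_1,s_2,s_3)$ at $\vartheta_0$, where $s_1=\lambda A\ne0$. This combination is the cumulant of $(v,w,y,y)$, so Lemma 1(ii) gives asymptotic variance $V$. The drift is $\sqrt ND\theta/s_1\to-B\lambda^2\tau$.

Finally, $\hat\lambda\to\lambda$ in probability, and $\varepsilon'L\varepsilon/(r-1)$ is unbiased with variance $O(1/r)$. So $\hat V\to V$ in probability and $\mathcal T\Rightarrow\mathcal N(-\operatorname{sign}(B)\,\omega\tau,1)$. ∎

Propositions 1 and 2 match. For $K$ large enough, the minimax detection rate for $\theta$ on $\Theta_K$ is $N^{-1/2}$. With a strong instrument, tests that are consistent against every fixed unmasked violation, uniformly in $\delta$, exist if and only if $N\to\infty$. In the setting of Proposition 1(ii), $\mathcal T$ attains the envelope and needs no bootstrap.

## 4 Several factors

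Delbianco proposes cumulants of order $q=2k+2$ for $k$ confounders. Schkoda et al. (2024) show that order about $k+\sqrt{2k}$ suffices for generic identification. The worst-case rate is nevertheless set by the larger order.

Let $v=\sum_{l=1}^kH_l+e_X$ and $u=\sum_{l=1}^k\lambda_lH_l+e_Y$, with independent mean-zero shocks, and put $\lambda_0=0$. Let $\Theta_{K,k}$ restrict $\pi,\beta,\gamma$ as before and require that:

- the shocks have $2q$th moments at most $K$;
- $e_X$ and each $H_l$ have $|\kappa_q|\ge1/K$;
- $\lambda_0,\dots,\lambda_k$ are bounded by $K$ and at least $1/K$ apart.

Put $\theta_k=\prod_{l=0}^k(\lambda_l-c)$ and $N_q=\sum_{ij}M_{ij}^q$.

**Proposition 3.** *Fix $k$ and a sufficiently large $K$.*

*(i) There are structures $\vartheta_t\in\Theta_{K,k}$, $|t|\le t_0$, with $\gamma=\pi t$ and $|\theta_k|\asymp|t|$, for which Proposition 1(i) holds with $N_q$ in place of $N$.*

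*(ii) There is $C=C(K,k,\alpha)$ such that, if $Z'MZ\ge r/K$ and $N_q\ge C$, some test has size at most $\alpha$ on $\Theta_{K,k}$ and power at least $1-\alpha$ wherever $|\theta_k|\ge C/\sqrt{N_q}$ in that class.*

*Proof.* (i) Reweight the standard normal law by $1+\epsilon f$, where $\epsilon$ is small and $f$ is bounded and orthogonal to all polynomials of degree below $q$, but not to $x^q$. Let each shock be such a variable plus an independent normal one. Its cumulants of orders $3,\dots,q-1$ vanish, and $\kappa_q\ne0$.

Keep $\pi$ and $\beta_{IV}$ fixed. Set $c=t$ and $\lambda_l=l+t$ for $l\ge1$, so that only the direction of $e_X$ moves. Adjust the normal variances in $H_1,e_X,e_Y$ to keep $\operatorname{Var}\varepsilon_i$ fixed. This is a smooth path with constant moments below order $q$. Apply Lemma 2(i) and Step 2 above.

(ii) Let $s_j$ now denote cumulants of order $q$, and let $A_0,\dots,A_k$ be the $q$th cumulants of $e_X,H_1,\dots,H_k$. A Vandermonde factorisation gives

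$$\det(s_{1+i+j})_{i,j=0}^k=\theta_k\prod_lA_l\prod_{l<l'}(\lambda_l-\lambda_{l'})^2 .$$

As in Proposition 2, it suffices to estimate the $q$th cumulant of a scalar $\xi$ with uniform error $O_p(N_q^{-1/2})$, using a homogeneous polynomial of degree $q$ in $\hat\xi=M\xi$.

Let $\mu_j\in\mathbb R^n$ have entries $\mu_{ji}=\sum_aM_{ia}^j$. For numbers $\nu=(\nu_2,\dots,\nu_q)$, define $P_{ji}(\nu)$, $j\le q$, by the formal series

$$\exp\Big(t\hat\xi_i-\sum_{j=2}^q\nu_j\mu_{ji}t^j/j!\Big)=\sum_jP_{ji}(\nu)\,t^j/j!.$$

At the true cumulants $\kappa$, this series factors over observations up to order $q$, and every non-constant coefficient of each factor has mean zero. The orthogonality argument of Lemma 1 gives, for non-random $b$ and $1\le j\le q$,

$$E\Big(\sum_ib_iP_{ji}(\kappa)\Big)^2\le C\,b'M^{\circ j}b\le C|b|^2 . \tag{12}$$

The polynomial $P_{ji}$ involves only $\nu_2,\dots,\nu_j$, and it involves $\nu_j$ only through $-\nu_j\mu_{ji}$. For $j<q$, define $\hat\nu_j$ recursively by $\sum_i\mu_{ji}P_{ji}(\hat\nu)=0$, taking $\hat\nu_j=0$ if $\mu_j=0$. Define $\hat\nu_q$ by $\sum_iP_{qi}(\hat\nu)=0$. Each $\hat\nu_j$ is a homogeneous polynomial of degree $j$ in $\hat\xi$.

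Put $x_j=(\hat\nu_j-\kappa_j)\mu_j$. The generating series shows that $P_{ji}(\hat\nu)-P_{ji}(\kappa)+x_{ji}$ is a fixed linear combination of terms

$$x_{l_1i}\cdots x_{l_si}\,P_{j'i}(\kappa),$$

where $s\ge1$, all $l_1,\dots,l_s<j$, and $s\ge2$ if $j'=0$.

Suppose $|x_l|=O_p(1)$ for all $l<j$. Then each such term, summed over $i$ against non-random weights in $[-1,1]$, is $O_p(1)$. For $j'=0$ this follows from Cauchy–Schwarz. For $j'\ge1$ it follows from (12), since each $x_l$ is an $O_p(1)$ multiple of a non-random unit vector.

For $j<q$, the weights $\mu_j/|\mu_j|$ and (12) give $|x_j|=O_p(1)$, which completes the induction. For $j=q$, unit weights give

$$N_q(\hat\nu_q-\kappa_q)=\sum_iP_{qi}(\kappa)+O_p(1)=O_p(\sqrt{N_q}),$$

by the first inequality in (12). ∎

## 5 Application: fixed effects and Card (1995)

The number $N$ can be computed before any outcome is seen. Table 1 gives exact values for common designs. Using only cell means corresponds to letting $W$ span the within-cell contrasts.

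**Table 1. Degrees of freedom and effective sample size**

| Design | $r$ | $h$ | $N$ |
|---|---|---|---|
| No controls | $n$ | $1$ | $n$ |
| Fixed effects, groups of three | $2n/3$ | $2/3$ | $2n/9$ |
| Fixed effects, twin pairs | $n/2$ | $1/2$ | $n/8$ |
| Two-way effects in separate $2\times2$ blocks | $n/4$ | $1/4$ | $n/64$ |
| Means of cells of size $g$ | $n/g$ | $1/g$ | $n/g^3$ |

With 1,000 cells of 100 people each, 2SLS has about 1,000 degrees of freedom, but $N=0.1$. In Card's data, by contrast, $n=3010$ and there are 15 controls including the constant. Then $N\ge\sum M_{ii}^4\ge r^4/n^3>2950$. The uninformative test that Delbianco reports is therefore not caused by a loss of effective sample size.

The leverage correction in (5) matters when the number of controls grows with $n$. Put half of the sample in pairs and the other half in one large group, with a fixed effect for each pair and for the group. Take a standard normal instrument, unit-variance Laplace shocks, $\lambda=2$ and $\gamma=0$. Then $(s_0,\dots,s_3)=(6,6,12,24)$. The corresponding fourth moments of a normal vector with the same covariance $\Sigma$ are $(12,12,18,30)$.

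A residual from a pair has covariance $\Sigma/2$ and fourth cumulant $\kappa/8$. In the large group, the limits are $\Sigma$ and $\kappa$. By the law of large numbers, the pooled plug-in cumulants converge to

$$\tfrac9{16}(6,6,12,24)+\tfrac1{16}(12,12,18,30)=\tfrac1{16}(66,66,126,246).$$

The plug-in ratio tends to $360/3960=1/11$, or to $2/55$ after standardising the residuals, although $\theta=0$.

Each bootstrap replicate drawn from the partialled-out rows has the same limit, because the sample eighth moments are bounded in probability. The standard error from 199 replicates therefore tends to zero, and the uncorrected test rejects with probability tending to one. The limit of $\hat D$ is non-zero, so the diagnostic gives no warning. The test in Proposition 2(i) keeps its size in this design.

## 6 Concluding remarks

In the one-factor model with a strong instrument, controls affect the minimax rate for testing exclusion only through $\sum_{ij}M_{ij}^4$. Corrected fourth-order cumulants attain that rate. They also attain the best constant when every residual mixes many errors, the shocks are smooth and light-tailed, and those of the first stage are unskewed.

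Two questions remain open. The best constant is not determined here under first-stage skewness, or when $h$ stays away from zero. In the latter case, the critical value in Proposition 2(i) depends on $K$ and is conservative, so an asymptotically exact calibration for general designs is still needed.
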